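# On the Possible Values of the Lock-in Probability of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many coupled two-colour urns whose rule is a polynomial with rational coefficients and gives both colours positive probability in every state. A number in $(0,1)$ is the probability that such a scheme locks in to a stable equilibrium if and only if it is lower semicomputable. The examples have a fixed, large dimension and a fixed degree. They converge almost surely and have just three equilibria, two linearly stable and one degenerate. For one such rule, whatever the initial composition, the lock-in probability is not computable and the sample complexity has no computable bound.

## 1. Introduction

A stochastic approximation scheme in $\mathbb R^d$ has the form

$$X(n+1)=X(n)+a(n)[h(X(n))+M(n+1)], \tag{1.1}$$

where the $M(n)$ are martingale differences and the stepsizes are square-summable but not summable. Its long-run behaviour is governed by the ordinary differential equation (o.d.e.)

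$$\dot x=h(x). \tag{1.2}$$

When (1.2) has several stable equilibria, chance decides which one is reached. The *lock-in probability* of an asymptotically stable equilibrium $x^*$ is $L(x^*)=P(X(n)\to x^*)$. In Arthur's models of increasing returns [1], built on the nonlinear urns of Hill, Lane and Sudderth [12], it is the probability that a market settles on a given technology.

Borkar [3] proved that, if $X(n)$ lies well inside the domain of attraction of $x^*$, then the conditional probability of not converging to $x^*$ is $o(b(n))$, where $b(n)=\sum_{k\ge n}a(k)^2$. Refinements appear in [15, 24]. These results bound the lock-in probability from below, and they start the clock when the iterate is already in the right domain. Borkar draws attention to the second point at the end of his paper. One would like to know the probability itself, and the number of steps needed for the outcome to emerge, from the actual start of the process.

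We determine how far this is possible for the *polynomial urns* defined below. Each is specified by finitely many integers, and the law of each $X(n)$ can be calculated exactly. Recall that a real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *lower semicomputable* if it is the supremum of a computable sequence of rationals. The second class is strictly larger; it contains Chaitin's halting probability [7].

Our main result, Theorem 4.1, says that the lock-in probabilities of polynomial urns that lie in $(0,1)$ are exactly the lower semicomputable numbers in that interval. On the one hand, Borkar's estimate yields a computable sequence of lower bounds whose supremum is the true value. On the other hand, nothing else restricts that value, so in general no such sequence of upper bounds exists. This remains so when (1.2) has only three equilibria, all its trajectories converge, and $x^*$ is linearly stable. We also exhibit a single rule whose sample complexity has no computable bound from any start (Theorem 4.3), and show that almost sure lock-in is undecidable (Theorem 4.4). The examples have a fixed but large dimension, and one of their equilibria is degenerate.

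There are many noncomputability results for deterministic dynamics. Polynomial o.d.e.s can simulate Turing machines [10], even on a sphere [6]. Domains of attraction can be noncomputable [11], and stability of polynomial vector fields is undecidable [16, 22]. Closest to our subject, Hirota [13] has shown that basin probabilities in replicator dynamics can be noncomputable. Noise, however, can destroy such phenomena [5]. Stochastic reaction networks do compute [23], but they rely on exact molecule counts, whereas in our urns every count is random at every step. The form of our main statement is modelled on the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch [14].

Noise creates two difficulties. First, it can corrupt a computation at any time. We therefore construct an o.d.e. that erases and restarts its computation for ever, running it for longer and longer as it approaches a degenerate equilibrium. (That urns can converge to degenerate equilibria which are not stable goes back to Pemantle [19].) Second, the urn can lock in by accident, and the probability of this must be accounted for exactly. We use the recursion theorem to let the program calculate the accident probability of its own urn and compensate for it.

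Section 2 reduces the urn to the o.d.e. with a random initial point. Section 3 constructs the o.d.e., and Section 4 contains the results on lock-in. We first specify the model.

**Example: Polynomial urns.** There are $d$ urns, each holding $n$ red or black balls at time $n$. Let $X_i(n)$ be the number of red balls minus the number of black balls in urn $i$, divided by $n$. Thus $X(n)\in K=[-1,1]^d$. Call a polynomial map $h:\mathbb R^d\to\mathbb R^d$ *admissible* if its coefficients are rational and

$$p_i(x)=\tfrac12(1+x_i+h_i(x))\in(0,1)\qquad(x\in K,\ 1\le i\le d).$$

Given the past $\mathcal F_n$, one ball is added to each urn independently, the $i$th being red with probability $p_i(X(n))$. If $B(n+1)\in\{-1,1\}^d$ records the colours, then

$$X(n+1)=X(n)+\frac{B(n+1)-X(n)}{n+1}.$$

This is (1.1) with $a(n)=1/(n+1)$ and bounded noise. A *polynomial urn* consists of an admissible $h$ and an initial composition $X(n_0)=x_0$, where $n_0\ge1$.

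Such a rule needs only a finite table. In a Bernstein basis of sufficiently high degree, the coefficients of $p_i$ are rationals in $(0,1)$. One can therefore sample a fixed number of balls from each urn, with replacement, and look up the probability of red.

## 2. Convergence analysis

A subset of Euclidean space is *effectively open* if it is the union of a computably enumerable family of open boxes with rational vertices. A computability statement holds *uniformly* if one algorithm works for all values of the parameters. The dimension $d$ is regarded as fixed.

Fix a $C^2$ piecewise polynomial cutoff $\chi$ with rational data and values in $[0,1]$, equal to $1$ on $[-2,2]^d$ and to $0$ outside $[-3,3]^d$. Call an admissible $h$ *weak* if $\chi h$ and its first two derivatives have norm at most $\epsilon=1/100$ everywhere. The flow $\Phi_t$ of $\chi h$ then satisfies, by the Gronwall inequality,

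$$\|\nabla\Phi_t\|\le e^{\epsilon|t|},\qquad \|\nabla^2\Phi_t\|\le e^{2\epsilon|t|}\qquad(t\in\mathbb R). \tag{2.1}$$

Euler's method computes this flow uniformly in $h$. Admissibility implies that $h$ points strictly inwards on every face of $K$. Hence $K$ is forward invariant, and every trajectory that comes sufficiently close to $K$ enters it.

Put $t(n)=\sum_{k=n_0}^{n-1}a(k)\le\log(n/n_0)$, and write $\|\cdot\|_4$ for the $L^4$ norm.

**Theorem 2.1.** *For a polynomial urn with weak $h$, there is a random point $Z\in\mathbb R^d$, with law $\mu$, such that the following hold.*

*(a) For $n\ge n_0$ we have $\|X(n)-\Phi_{t(n)}(Z)\|_4\le C_0n^{-1/2}$, where $C_0$ depends only on $d$. Almost surely, $X(n)-\Phi_{t(n)}(Z)\to0$ and the trajectory of $Z$ enters $K$.*

*(b) If $V$ is effectively open, then $\mu(V)$ is lower semicomputable, uniformly in $V$ and the urn.*

*(c) The measure $\mu$ is absolutely continuous.*

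Part (a) is a shadowing statement of a familiar kind [2, Section 8]. For (c) we use the method of frozen coefficients of [8, 9].

**Proof.** (a) Let $Z_n=\Phi_{-t(n)}(X(n))$ and $J_k=\nabla\Phi_{-t(k+1)}$. We have

$$X(k+1)=\Phi_{a(k)}(X(k))+a(k)M(k+1)+O(k^{-2}).$$

Taylor's formula and (2.1) give

$$Z_{k+1}=Z_k+a(k)J_k(X(k))M(k+1)+O\big(k^{-2}(k/n_0)^{2\epsilon}\big), \tag{2.2}$$

with constants depending only on $d$. The martingale increments are $O(k^{-1}(k/n_0)^\epsilon)$. Thus $Z_n$ converges almost surely to a limit $Z$, and Burkholder's inequality yields

$$\|Z-Z_n\|_4\le C_0n^{-1/2}(n/n_0)^\epsilon. \tag{2.3}$$

The urn restarted from $X(n)$ at time $n$ has $\Phi_{t(n)}(Z)$ in place of $Z$. Applying (2.3) to that urn at its initial time gives the stated bound. The fourth powers of these bounds are summable, so the difference tends to zero almost surely. Since $X(n)\in K$, the trajectory of $Z$ enters $K$.

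(b) The variable $Z_n$ takes finitely many computable values with computable rational probabilities. By (2.3), we can compute the $\mu$-integral of any computable function with a known Lipschitz constant. If $V=\bigcup_iQ_i$, its indicator is the increasing limit of the functions

$$\max_{i\le j}\min\{1,\ j\operatorname{dist}(x,\mathbb R^d\setminus Q_i)\}.$$

Monotone convergence proves (b).

(c) Constants may now depend on the urn. Generate each colour by comparing $p_i(X(k))$ with an independent uniform variable. Fix $n$, and for $k\ge n$ put $\hat x_k=\Phi_{t(k)}(Z_n)\in K$. Generate a second colour vector from the same uniform variables and the probabilities $p_i(\hat x_k)$. Let $\hat M(k+1)$ be this vector minus its conditional mean, and set

$$\hat Z=Z_n+\sum_{k\ge n}a(k)J_k(\hat x_k)\hat M(k+1).$$

The two colour vectors differ with conditional probability $O(\|X(k)-\hat x_k\|)$. By (2.1) and (2.3),

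$$E\|J_k(X(k))M(k+1)-J_k(\hat x_k)\hat M(k+1)\|^2\le Ck^{4\epsilon}E\|X(k)-\hat x_k\|\le Ck^{5\epsilon}n^{\epsilon-1/2}.$$

Orthogonality of martingale increments and (2.2) then give

$$E\|Z-\hat Z\|\le Cn^{-3/4+3\epsilon}. \tag{2.4}$$

Given $\mathcal F_n$, the coordinates of all the $\hat M(k+1)$ are independent. For $\lambda\in\mathbb R^d$, the vector $a(k)J_k(\hat x_k)^{\mathsf T}\lambda$ has length between $(k+1)^{-1-\epsilon}\|\lambda\|$ and $(k+1)^{-1+\epsilon}\|\lambda\|$. The characteristic function at $v$ of a sign that is positive with probability $p$ has squared modulus $1-4p(1-p)\sin^2v$. Since the $p_i$ are bounded away from $0$ and $1$ on $K$,

$$|Ee^{i\lambda\cdot\hat Z}|\le\exp\big(-c\|\lambda\|^2n^{-1-2\epsilon}\big)\qquad(\|\lambda\|\le n^{1-\epsilon}). \tag{2.5}$$

Choose a Schwartz function $\psi$ whose Fourier transform is $1$ for $\|\lambda\|\le1$ and $0$ for $\|\lambda\|\ge2$. Put $\psi_j(x)=4^{jd}\psi(4^jx)$ and $\omega_j=\psi_{j+1}-\psi_j$. Then $\|\nabla\omega_j\|_{L^1}\le C4^j$, and the transform of $\omega_j$ is supported in $4^j\le\|\lambda\|\le8\cdot4^j$.

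For large $j$, take $n=8^j$ and let $\mu_j$ be the law of $\hat Z$. By (2.4) and (2.5),

$$\|(\mu-\mu_j)*\omega_j\|_{L^1}\le Cn^{-1/20},\qquad \|\mu_j*\omega_j\|_{L^\infty}\le C4^{jd}\exp(-cn^{3/10}).$$

Both bounds are summable in $j$. Hence $\mu*\psi_j$ converges locally in $L^1$. It also converges to $\mu$ as a distribution, so $\mu$ has a density. □

## 3. Construction of the o.d.e.

Regard the program with index $e$ as enumerating pairs $(\sigma,I)$, where $\sigma$ is a sign and $I$ is a bounded open interval with rational endpoints. Discard any interval that meets a previously retained interval of the opposite sign. Let $U_e^\sigma$ be the union of the retained intervals of sign $\sigma$. Then $U_e^+$ and $U_e^-$ are disjoint and effectively open, uniformly in $e$. We often omit the subscript.

We work in dimension $d=\ell+4$, with coordinates

$$x=(\xi,w,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^\ell\times\mathbb R.$$

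Put $s=\|\xi\|^2/4$ and $x^\pm=(0,0,0,\pm\frac12)$. Where $\xi\ne0$, put $W=w/s$.

**Theorem 3.1.** *There are integers $\ell,d_1$ and effectively open sets $S^+,S^-,S^0\subset K\setminus\{\xi=0\}$ for which the following holds. From any $e$ one can compute a weak admissible $h_e$, of degree at most $d_1$, with these properties.*

*(a) The equilibria in $K$ are $0,x^+,x^-$. The last two are linearly stable. Every trajectory in $K$ converges to an equilibrium.*

*(b) The function $W$ is constant along trajectories in $\{\xi\neq0\}$. For each integer $j$, the set $S^0$ contains a rational point with $W=j$.*

*(c) Trajectories from $S^\pm$ converge to $x^\pm$. A trajectory from $S^0$ converges to $x^\pm$ if $W\in U_e^\pm$. If $W$ belongs to neither set, it converges to $0$, with $|z|<1/10$ throughout.*

*(d) For Lebesgue-almost every initial point in $K$, the trajectory meets $S^+\cup S^-\cup S^0$.*

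The proof needs four lemmas. The first constructs a detector for $U^\pm$, which is required to work only from one exact initial condition. It combines Richardson's passage from integer to real variables [20] with the following form of the Davis–Putnam–Robinson–Matiyasevich theorem [17]: every computably enumerable subset of $\mathbb Z^k$ is a projection of the set of integer zeros of a polynomial with integer coefficients.

**Lemma 3.2.** *There are integers $\ell,m$ with the following property. From $e$ one can compute a polynomial map $\Pi:\mathbb R^\ell\times\mathbb R\to\mathbb R^\ell$, of degree at most $2m$ and with rational coefficients in $[-1,1]$, such that*

$$g(Y,W)=\frac{\Pi(Y,W)}{(1+\|Y\|^2+W^2)^m}$$

*satisfies $\|g\|\le1$ and $\|\nabla_Yg\|\le1$. Moreover, let $\gamma_W$ solve $\gamma'=g(\gamma,W)$, $\gamma(0)=0$, and let $u_W$ be its first coordinate. For each sign $\sigma$,*

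$$\sup_{T\ge0}\sigma u_W(T)\le\tfrac1{20}\quad\text{if }W\notin U^\sigma,\qquad \sup_{T\ge0}\sigma u_W(T)>3\quad\text{if }W\in U^\sigma. \tag{3.1}$$

**Proof.** Consider the integer quadruples $(e,\sigma,v_1,v_2)$ with $v_2\ge1$ and

$$[(v_1-1)/v_2,\ (v_1+1)/v_2]\subset U_e^\sigma.$$

By compactness they form a computably enumerable set. Choose one integer polynomial $Q(e,\sigma,v_1,\dots,v_r)$ whose integer zeros project onto this set, and put

$$q_\sigma(v,W)=Q(e,\sigma,v)^2+(v_2W-v_1)^2.$$

If $W\notin U^\sigma$, then $q_\sigma\ge1$ on $\mathbb Z^r$. If $W\in U^\sigma$, its infimum on $\mathbb Z^r$ is zero, because $|v_2W-v_1|$ can be made arbitrarily small with $v_2$ arbitrarily large.

For $v_0\in[-2,2]$ and $v\in\mathbb R^r$, define

$$\Lambda=\cos^2v_0+\sum_{i=1}^r\sin^2(2v_0v_i).$$

Since $\big||v_0|-\pi/2\big|\le(\pi/2)|\cos v_0|$, we have

$$2\operatorname{dist}(v_i,\mathbb Z)\le|\sin\pi v_i|\le|\sin(2v_0v_i)|+\pi|v_i||\cos v_0|.$$

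Consequently $\operatorname{dist}(v,\mathbb Z^r)\le2(1+\|v\|)\Lambda^{1/2}$.

Let $H_0(v,W)$ be the maximum of $\|\nabla_vq_\pm\|$ on the ball of radius $\sqrt r$ about $v$. Choose a polynomial $H\ge2H_0^2(1+\|v\|)^2$. We may take a fixed power of $1+\|v\|^2+W^2$, multiplied by an integer computable from $e$. If $W\notin U^\sigma$, comparison with a nearest lattice point gives

$$1\le q_\sigma+2H_0(1+\|v\|)\Lambda^{1/2}\le q_\sigma+\tfrac12+H\Lambda.$$

Thus $F_\sigma=q_\sigma+H\Lambda$ is everywhere at least $1/2$ in this case.

Now evaluate $F_\sigma$ along the curve

$$v_0(t)=2\sin t,\qquad v_i(t)=t\sin(t^{2i+1})\quad(1\le i\le r).$$

Every point $(\pi/2,v^*)$ with $v^*\in\mathbb Z^r$ is a limit point of this curve as $t\to\infty$. To see this, choose a large $t_0$ with $v_0(t_0)=\pi/2$. Let $t_i$ be the first time at or after $t_{i-1}$ at which $v_i=v_i^*$. Then $t_i-t_{i-1}=O(t_0^{-2i})$, whereas $v_i'=O(t_0^{2i+1})$ on $[t_0,t_r]$. So $v_i(t_r)-v_i(t_i)=O(1/t_0)$ for $0\le i\le r$. It follows that $\liminf_{t\to\infty}F_\sigma=0$ when $W\in U^\sigma$.

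Set

$$\iota_\sigma=\frac1{1+t^2+200t^2F_\sigma},\qquad u=4t^2(\iota_+-\iota_-).$$

The nonnegative function $4t^2\iota_\sigma$ is at most $4/101$ if $W\notin U^\sigma$, and has supremum $4$ otherwise. As $U^+$ and $U^-$ are disjoint, $u$ satisfies the bounds in (3.1).

List the functions $u,t,\iota_+,\iota_-$, followed by the sines and cosines of $t^{2i+1}$ $(0\le i\le r)$, of $v_0$, and of $2v_0v_i$ $(1\le i\le r)$. Each has initial value $0$ or $1$. The derivative of each is an integer polynomial in the listed functions and $W$. Subtracting the initial values gives a system $Y'=\Pi_0(Y,W)$, $Y(0)=0$, computable from $e$. Its dimension $\ell$ and a bound $2m$ on its degree are independent of $e$.

Take $\Pi$ to be a sufficiently small positive rational multiple of $\Pi_0$. The bounds on the coefficients, $g$ and $\nabla_Yg$ then hold. Passing from $\Pi_0$ to $g$ multiplies the field by a bounded, continuous, positive function. This only reparametrizes the solution on $[0,\infty)$, so (3.1) follows. □

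We now define the vector field. For $\xi\ne0$, write

$$\xi=2\sqrt s(\cos\tau,\sin\tau),\qquad Y=y/s^3,$$

and put

$$T=\frac18\log\frac{1+s}{s+\cos^2\tau},\qquad A=\frac{\partial T}{\partial\tau}=\frac{\sin\tau\cos\tau}{4(s+\cos^2\tau)},\qquad R=\frac{s}{s^4+\sin^2\tau}.$$

On $K$ we have $s\le1/2$, and

$$R\ge\frac s2,\qquad |A|\le\frac1{8\sqrt s},\qquad \Big|s\frac{\partial T}{\partial s}\Big|\le\frac18,\qquad 0\le T\le\frac{\sin^2\tau}{8}\log\Big(1+\frac1s\Big). \tag{3.2}$$

The last bound follows from the convexity of $T$ as a function of $\sin^2\tau$.

To clear denominators, let $\Delta=s^6+\|y\|^2+s^4w^2$ and observe that

$$R=\frac{4s^2}{4s^5+\xi_2^2},\qquad A=\frac{\xi_1\xi_2}{4(4s^2+\xi_1^2)},\qquad g(Y,W)=\frac{s^{6m}\Pi(y/s^3,w/s)}{\Delta^m}.$$

All the numerators are polynomials in $x$. Define

$$\rho=\eta s^4(4s^5+\xi_2^2)(4s^2+\xi_1^2)\Delta^m,\qquad \phi=\|x\|^{18m+42}.$$

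Then $\rho$, $\rho R$, $\rho A$ and $\rho Ag$ are polynomials divisible by $s^4$, with coefficients bounded independently of $e$. Fix a rational $\eta>0$ so small that, for every $e$, each has norm at most $s^4$ on $K$. Let $f_e$ be the polynomial field

$$\begin{aligned}
\dot\xi&=-\phi\xi+\rho(-\xi_2,\xi_1),\\
\dot w&=-2\phi w,\\
\dot y&=-6\phi y+\rho\big(-Ry+s^3Ag(Y,W)\big),\\
\dot z&=z(z^2-s^2)(1-4z^2)+y_1.
\end{aligned}\tag{3.3}$$

Where $\xi\neq0$, these equations give

$$\dot s=-2\phi s,\qquad \dot\tau=\rho,\qquad \dot W=0,\qquad \frac{dY}{d\tau}=-RY+Ag(Y,W). \tag{3.4}$$

The angle $\tau$ acts as a clock, a device familiar from o.d.e. simulations of machines [4, 10]. During each half-turn, $T$ rises from $0$ to about $\frac18\log(1/s)$ and returns to $0$. The detector is run forwards to that time and then backwards. Between runs, the pulse $R$ resets $Y$ to nearly zero. Meanwhile $z$ rests in a well of width about $s$, from which a large output $Y_1$ can eject it.

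The field $f_e$ points strictly inwards on each face of $K$. For the $\xi,w,y$ coordinates this follows from $\phi\ge1$ on $\partial K$. At $z=\pm1$ we have $\pm\dot z\le-9/4+1$.

Put $h_e=\kappa f_e$, where $\kappa>0$ is a rational, independent of $e$, small enough for the bounds in the definition of weakness to hold. On $K$ the function $x_i+h_{e,i}(x)$ increases with $x_i$. It is less than $1$ at $x_i=1$ and greater than $-1$ at $x_i=-1$. Thus $h_e$ is admissible. Since $\kappa$ only rescales time, we work with (3.3) for the rest of the section.

Let $s_*>0$ be a small rational. We shall impose finitely many upper bounds on it, all independent of $e$, starting with $2s_*^{1/3}\le1/10$. Define

$$\begin{aligned}
\mathcal O&=\{x\in\operatorname{int}K:\ 0<s<s_*,\ w^2<s,\ \|y\|<s\},\\
S^\pm&=\{x\in\mathcal O:\ \pm z>2s^{1/3}\},\\
G&=\mathcal O\setminus(S^+\cup S^-),\\
S^0&=\{x\in\mathcal O:\ |z|<s/2,\ \|Y\|^2<s,\ \sin^2\tau<s\}\subset G.
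\end{aligned}$$

The sets $S^+,S^-,S^0$ can be described by strict polynomial inequalities with rational coefficients, so they are effectively open.

**Lemma 3.3.** *Theorem 3.1(a) holds. The sets $\mathcal O$ and $S^\pm$ are forward invariant. Every trajectory in $K$ with $\xi\ne0$ enters $\mathcal O$, and trajectories from $S^\pm$ converge to $x^\pm$.*

**Proof.** Suppose $\xi\ne0$. Since $\phi$ is at least a fixed power of $s$, (3.4) shows that $s\downarrow0$ and hence $\int_0^\infty\phi\,dt=\infty$. Also $w^2/s=W^2s$ decreases to zero.

For $q=\|y\|/s=s^2\|Y\|$, (3.2) and (3.4) give

$$\dot q\le-4\phi q+\rho\big(-sq/2+s^{3/2}/8\big)\le-4\phi q\qquad\text{when }q\ge\tfrac12.$$

Thus $q<1$ holds eventually, and persists once it holds. This proves the assertions about $\mathcal O$ and shows that $(\xi,w,y)\to0$. The same convergence holds on the invariant set $\xi=0$, where $\dot w=-2\phi w$ and $\dot y=-6\phi y$.

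Along every trajectory, therefore, $\dot z=z^3(1-4z^2)+o(1)$. Any level other than $0,\pm\frac12$ can eventually be crossed in only one direction. So $z$ converges, and its limit must be one of these three values. At $x^\pm$ the Jacobian is triangular, with diagonal entries among $-\phi,-2\phi,-6\phi,-\frac12$, all negative. This proves Theorem 3.1(a).

Finally, start in $S^+$ and let $z_*=2s(0)^{1/3}$. If $z=z_*$ at a later time, then $|y_1|<s\le z_*^3/8$, and

$$\dot z\ge\tfrac38z_*^3-\tfrac18z_*^3>0.$$

Hence $z>z_*$ for ever. The trajectory stays in $S^+$ and converges to $x^+$. The argument for $S^-$ is the same. □

In $G$ we have $\|x\|\le3s^{1/3}$, so $\phi=O(s^{6m+14})$. On the other hand, $\rho\ge16\eta s^{6m+11}$. For small $s_*$ it follows that

$$2\phi\le\rho s^2\le s^6\qquad\text{in }G. \tag{3.5}$$

Since $\int\phi\,dt=\infty$, a trajectory that stays in $G$ has

$$\tau\to\infty,\qquad \int_0^\infty s^2\,dt=\infty. \tag{3.6}$$

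The next lemma shows that the computation recovers from arbitrary errors. Put $D=\|Y-\gamma_W(T)\|$.

**Lemma 3.4.** *On a piece of trajectory contained in $G$, we have $D<s^{1/2}\le1/20$ once $\tau$ has increased by $\pi$. If the piece starts in $S^0$, then $D\le1/20$ throughout.*

**Proof.** By (3.4) and (3.5), $|ds/d\tau|\le s^3$. Hence $|dT/d\tau-A|\le s^2$. Using $\|\gamma_W(T)\|\le T$ and (3.2), we obtain, for the upper right derivative and small $s_*$,

$$\frac{dD}{d\tau}\le(|A|-R)D+RT+s^2\le(|A|-R)D+s^{7/8}.$$

Suppose that $s=s_0$ at $\tau=\tau_0$. While the trajectory remains in $G$ and $\tau\le\tau_0+\pi$, we have $s_0/2\le s\le s_0$. On this range,

$$\int|A|\,d\tau\le\frac14\int_0^\pi\frac{|\sin\tau\cos\tau|}{s_0/2+\cos^2\tau}\,d\tau=\frac14\log\Big(1+\frac2{s_0}\Big).$$

The Gronwall inequality gives

$$D(\tau)\le2s_0^{-1/4}\Big(D(\tau_0)\exp\Big(-\int_{\tau_0}^\tau R\Big)+\pi s_0^{7/8}\Big). \tag{3.7}$$

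Over a complete half-turn,

$$\int R\,d\tau\ge\frac{s_0}2\int_0^\pi\frac{d\tau}{s_0^4+\sin^2\tau}=\frac{\pi}{2s_0\sqrt{1+s_0^4}}\ge\frac1{s_0}.$$

Everywhere in $G$ we have $D\le\|Y\|+T\le2s^{-2}$. Thus (3.7) yields $D(\tau_0+\pi)=O(s_0^{5/8})$, which is less than $(s_0/2)^{1/2}$ for small $s_*$. As $\tau_0$ is arbitrary, the first claim follows.

At a starting point in $S^0$, (3.2) gives $D(\tau_0)\le2s_0^{1/2}$. By (3.7), $D=O(s_0^{1/4})$ during the first half-turn. Together with the first claim, this proves the second. □

Call a point of $G$ *accurate* if $D\le1/20$, and put $\zeta=z/s$. From (3.3),

$$\dot z=s^3\big[(\zeta^3-\zeta)(1-4z^2)+Y_1\big],\qquad \dot\zeta=\dot z/s+2\phi\zeta. \tag{3.8}$$

For small $s_*$, at accurate points with $|\zeta|\le2$ we therefore have

$$\big|\dot\zeta/s^2-(\zeta^3-\zeta+u_W(T))\big|\le\tfrac1{10}. \tag{3.9}$$

Now $\zeta^3-\zeta<-1/4$ on $[\frac12,\frac45]$. Hence (3.1) and (3.9) imply that, at accurate points,

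$$\sigma\dot\zeta\le-s^2/10\qquad\text{if }W\notin U^\sigma\text{ and }\tfrac12\le\sigma\zeta\le\tfrac45. \tag{3.10}$$

**Lemma 3.5.** *Suppose that an entire forward trajectory consists of accurate points and starts with $|\zeta|<4/5$. Then $W\notin U^+\cup U^-$, and the trajectory meets $S^0$.*

**Proof.** Suppose $W\in U^+$. Then $W\notin U^-$, so $Y_1\ge-1/10$ throughout, and $\zeta>-4/5$ throughout by (3.10).

Whenever $\zeta\ge2$, (3.8) gives $\dot z>0$. Since $s$ decreases, the inequality $\zeta\ge2$ would then persist, and $z$ would increase for ever. This is impossible in $G$, where $|z|\le2s^{1/3}\to0$. Hence

$$-4/5<\zeta<2\quad\text{at all times}. \tag{3.11}$$

Choose $T_0$ with $u_W(T_0)>3$. Since $\|g\|\le1$, we have $u_W\ge2$ on $[T_0,T_0+1]$. As $\tau\to\infty$ and $s\to0$, the variable $T$ crosses this interval at arbitrarily late times.

During a crossing, (3.9) gives $\dot\zeta\ge s^2$, because $\zeta^3-\zeta\ge-2/5$ on the range (3.11). Meanwhile,

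$$|\dot T|\le\rho|A|+\phi/4\le s^3.$$

Thus $\int s^3dt\ge1$ over the crossing. If the crossing begins with $s=s_0$, then $\zeta$ increases by at least $1/s_0>3$. This contradicts (3.11). The case $W\in U^-$ is excluded in the same way.

Now (3.10) applies with both signs. By (3.6), $|\zeta|<1/2$ from some time on. At a sufficiently late time with $\sin\tau=0$, we have $T=0$, so Lemma 3.4 gives $\|Y\|=D<s^{1/2}$. The trajectory is then in $S^0$. □

**Proof of Theorem 3.1.** Part (a) was proved in Lemma 3.3. For (b), use (3.4) and the point with $\xi=(2r,0)$, $w=jr^2$, $y=0$, $z=0$, where $r>0$ is a small rational.

For (c), it remains to treat a trajectory from $S^0$. By Lemma 3.4 it is accurate for as long as it stays in $G$. It can leave $G$ only by entering $S^+$ or $S^-$. If $W\notin U^\sigma$, then (3.10) keeps $\sigma\zeta<1/2$, so it cannot leave through $S^\sigma$.

If $W$ belongs to neither set, the trajectory thus stays in $G$ with $|z|<s/2$ and converges to $0$. If $W\in U^\sigma$, Lemma 3.5 shows that it must leave $G$. It does so through $S^\sigma$, and hence converges to $x^\sigma$.

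For (d), consider a trajectory with $\xi\ne0$ that avoids all three sets. By Lemmas 3.3 and 3.4, it eventually consists of accurate points. By Lemma 3.5, it has $|\zeta|\ge4/5$ from then on. It therefore suffices to show that the Borel set $\mathcal N$ of points whose forward trajectory stays in $G\cap\{|\zeta|\ge4/5\}$ is Lebesgue-null.

In this region, for small $s_*$,

$$\frac{\partial\dot z}{\partial z}=(3z^2-s^2)(1-4z^2)-8z^2(z^2-s^2)\ge z^2\ge\tfrac{16}{25}s^2.$$

The terms of (3.3) containing $\phi$ contribute $O(\phi)$ to the divergence. Those containing $\rho$ are divisible by $s^4$, and contribute $O(s^3)$. Thus $\operatorname{div}f_e\ge s^2/2$ there, if $s_*$ is small enough.

By Liouville's formula and (3.6), the Jacobian determinant of the time-$t$ map tends to infinity at every point of $\mathcal N$. Its integral over $\mathcal N$ is at most the volume of $K$. Fatou's lemma shows that $\mathcal N$ is null. □

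## 4. Lock-in probability

We can now state the main result. The integers $d=\ell+4$ and $d_1$ in part (b) are the absolute constants of Theorem 3.1.

**Theorem 4.1.** *(a) For a polynomial urn in any dimension, the lock-in probability of every asymptotically stable equilibrium is lower semicomputable.*

*(b) Let $\alpha^+,\alpha^->0$ be lower semicomputable, with $\alpha^++\alpha^-\le1$. There is a polynomial urn of dimension $d$ and degree at most $d_1$ such that*

$$P(X(n)\to x^\pm)=\alpha^\pm,\qquad P(X(n)\to0)=1-\alpha^+-\alpha^-.$$

*These three points are the only equilibria of its o.d.e. in $K$, every trajectory in $K$ converges, and $x^\pm$ are linearly stable.*

*In particular, a number in $(0,1)$ is a lock-in probability of a polynomial urn if and only if it is lower semicomputable.*

Part (a) follows from a slightly stronger statement. Write $L_{n,x}(x^*)$ for the lock-in probability from the initial composition $X(n)=x$.

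**Lemma 4.2.** *For a fixed admissible $h$ and an asymptotically stable equilibrium $x^*\in K$, the numbers $L_{n,x}(x^*)$ are lower semicomputable, uniformly in $(n,x)$.*

**Proof.** We use Borkar's estimate [3, Theorem 3.1] in the following form. For Lipschitz $h$ and bounded martingale noise, $x^*$ has a neighbourhood $V$ such that the conditional probability of not converging to $x^*$, given $X(k)=v$, is $o(b(k))$ uniformly in $v\in V$.

We may take $V$ to be a rational open box. Since $b(k)\le1/k$, there is an integer $C$, independent of the initial composition, such that this conditional probability is at most $C/k$ for all $k\ge1$. Therefore

$$L_{n,x}(x^*)\ge P(X(k)\in V\mid X(n)=x)-C/k\qquad(k\ge n).$$

By Fatou's lemma, the lower limit of the right-hand side is at least $L_{n,x}(x^*)$. So the supremum of these computable rationals is $L_{n,x}(x^*)$. □

We need two facts from computability theory. First, if finitely many lower semicomputable numbers sum to $1$, then each is computable, uniformly in the given approximations. Indeed, lower bounds for the others give upper bounds for it. Second, Kleene's recursion theorem [21, Chapter 11] states that, for every total computable map $e\mapsto e'$ on program indices, there is an $e$ such that $e$ and $e'$ enumerate the same set.

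**Proof of Theorem 4.1.** Only (b) remains. Choose a rational open box $Q_0\subset S^0$ and a rational point $x_0\in Q_0$. Take $n_0$ such that $n_0(1+x_{0,i})/2$ is an integer for each $i$. For every $e$, consider the urn $(h_e,n_0,x_0)$, and let $\mu_e$ be the law of its random point $Z$. By Theorem 2.1(a) at $n=n_0$, we can fix $n_0$ so large that

$$\mu_e(Q_0)>1-\min(\alpha^+,\alpha^-)\qquad\text{for all }e. \tag{4.1}$$

By Theorems 2.1(a) and 3.1(a), $X(n)$ converges almost surely, and its limit is that of the trajectory of $Z$.

*Step 1: separating the accidents.* For $\sigma\in\{+,-,0\}$, let $\tilde S_e^\sigma$ be the set of points whose forward trajectory under $\Phi$ meets $S^\sigma$. This is the union of the sets $\Phi_t^{-1}(S^\sigma)$ over rational $t\ge0$, so it is effectively open, uniformly in $e$.

Almost surely $\Phi_i(Z)\in K$ for some integer $i\ge0$, and each $\Phi_i(Z)$ has a density. Theorem 3.1(d) therefore shows that the three sets together have $\mu_e$-measure one.

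Enumerate their boxes as $Q_1,Q_2,\dots$, labelling each by the set from which it came. Place $Q_0$ first, with label $0$. Let $\Gamma_e^\sigma$ be the union of the sets

$$Q_i\setminus\bigcup_{j<i}\overline{Q_j}$$

over the indices $i$ with label $\sigma$. The sets $\Gamma_e^\sigma\subset\tilde S_e^\sigma$ are disjoint and uniformly effectively open. Their measures sum to one, since boundaries of boxes are null. By (4.1),

$$\mu_e(\Gamma_e^\pm)<\alpha^\pm. \tag{4.2}$$

The cutoff $\chi$ does not affect the constancy of $W$ along trajectories. Hence Theorem 3.1(b),(c) gives

$$P(X(n)\to x^\pm)=\mu_e(\Gamma_e^\pm)+\mu_e\big(\Gamma_e^0\cap\{W\in U_e^\pm\}\big). \tag{4.3}$$

*Step 2: calculating the correction.* For real $r$, define

$$\begin{aligned}
F_e^-(r)&=\mu_e(\Gamma_e^-)+\mu_e(\Gamma_e^0\cap\{W<r\}),\\
F_e^+(r)&=\mu_e(\Gamma_e^+)+\mu_e(\Gamma_e^0\cap\{W>r\}).
\end{aligned}$$

The level sets of $W$ are null. Thus these monotone functions are continuous and sum to $1$. For rational $r$, both values are uniformly lower semicomputable by Theorem 2.1(b). They are therefore computable, uniformly in $e$ and $r$. Note that this holds for every $e$, whatever its program does.

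Put

$$V_e^\pm=\{r\in\mathbb R:F_e^\pm(r)<\alpha^\pm\}.$$

These sets are disjoint, since $F_e^++F_e^-=1\ge\alpha^++\alpha^-$. By (4.2),

$$F_e^-(-\infty)<\alpha^-\le1-\alpha^+<F_e^-(+\infty).$$

So $V_e^-=(-\infty,\theta_e^-)$ for a finite $\theta_e^-$ satisfying $F_e^-(\theta_e^-)=\alpha^-$. Similarly $V_e^+=(\theta_e^+,\infty)$, where $F_e^+(\theta_e^+)=\alpha^+$.

Since $\alpha^\pm$ are lower semicomputable, the rationals in $V_e^\pm$ can be enumerated uniformly in $e$. We can thus compute from $e$ an index $e'$ that enumerates all pairs $(\sigma,I)$ for which both endpoints of $I$ lie in $V_e^\sigma$.

*Step 3: the fixed point.* By the recursion theorem, some $e$ enumerates the same pairs as $e'$. None of its intervals is discarded, because $V_e^+\cap V_e^-=\emptyset$. Hence $U_e^\pm=V_e^\pm$. For this $e$, (4.3) becomes

$$P(X(n)\to x^\pm)=F_e^\pm(\theta_e^\pm)=\alpha^\pm.$$

The remaining probability belongs to the third equilibrium.

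For the last assertion of the theorem, take $\alpha^+$ to be the given number and $\alpha^-$ to be a rational in $(0,1-\alpha^+)$. □

We turn to sample complexity. For an urn with almost sure limit $X(\infty)$, let $N(\delta)$ be the least $n\ge n_0$ such that

$$P\big(\|X(k)-X(\infty)\|\le\tfrac1{10}\text{ for all }k\ge n\big)\ge1-\delta.$$

This is finite for every $\delta>0$. In Theorem 4.1(b) we chose the initial composition, but no such choice is needed for noncomputability.

**Theorem 4.3.** *There is a single admissible $h$, satisfying Theorem 3.1(a), with the following properties for every initial composition. The urn converges almost surely. The halting problem is decidable from an oracle that approximates $L(x^+)$ to any requested accuracy; in particular, $L(x^+)$ is not computable. No computable function of $k$ bounds $N(1/k)$ for all $k$.*

**Proof.** Take $h=h_e$, where $U_e^-=\emptyset$ and $U_e^+$ is the union of the intervals $(j-\frac12,j+\frac12)$ over the programs $j$ that halt. Convergence follows as before. Fix any initial composition $(n_0,x_0)$.

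Given $j$, Theorem 3.1(b) lets us find a rational point $x$ and a rational open box around it contained in $S^0\cap\{|W-j|<\frac12\}$. Using Theorem 2.1(a), compute $n$ so large that the urn started from $(n,x)$ has its point $Z$ in this box with probability at least $0.99$. We also require that all the numbers $n(1\pm x_i)/2$ be integers exceeding $n_0$. By Theorem 3.1(c),

$$L_{n,x}(x^+)\ge0.99\ \text{ if $j$ halts},\qquad L_{n,x}(x^+)\le0.01\ \text{ otherwise}. \tag{4.4}$$

Every colour vector has positive probability at every step, so the original urn has $P(X(n)=x)>0$. By the Markov property,

$$L(x^+)=\sum_{x'}P(X(n)=x')L_{n,x'}(x^+).$$

This is a finite sum with computable rational weights. Lemma 4.2 approximates each term from below. Given the oracle for the sum, we can therefore also approximate $L_{n,x}(x^+)$ from above. Then (4.4) decides whether $j$ halts.

Finally, the equilibria are at least $1/2$ apart. For $n\ge N(1/k)$, the computable rational $P(\|X(n)-x^+\|\le1/10)$ is thus within $1/k$ of $L(x^+)$. A computable bound on $N(1/k)$ would make $L(x^+)$ computable. □

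Even among urns that are certain to lock in, the sample complexity admits no computable bound in terms of the size of their description.

**Theorem 4.4.** *There is a computable sequence of polynomial urns, all satisfying Theorem 3.1(a) and having a common initial composition, with the following property. If program $j$ halts, the $j$th urn converges almost surely to one of the linearly stable points $x^\pm$. Otherwise, it converges to $0$ with probability at least $0.99$. No total computable function of $j$ bounds $N(1/2)$ for all the urns of the first kind.*

**Proof.** For the $j$th urn take $U^-=\emptyset$. Enumerate intervals covering $\mathbb R$ into $U^+$ if and when program $j$ halts. By Theorem 2.1(a), we can choose one initial composition such that, for every $j$ and every $n\ge n_0$,

$$P(Z\in S^0)\ge0.99,\qquad P\big(\|X(n)-\Phi_{t(n)}(Z)\|>\tfrac1{10}\big)\le0.01.$$

The assertions about convergence follow from Theorems 2.1 and 3.1(c),(d).

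If $j$ does not halt, Theorem 3.1(c) also gives $P(|X_d(n)|\ge2/5)\le0.02$ for every $n\ge n_0$. If $j$ halts, this probability is at least $1/2$ for every $n\ge N(1/2)$. Given a total computable bound, we could calculate the probability at a time exceeding both that bound and $n_0$, and so decide whether $j$ halts. □

## 5. Conclusions

For polynomial urns, the estimate of [3], combined with finite calculation, recovers every lock-in probability as a limit from below. Theorem 4.1 shows that this property characterizes the possible values in $(0,1)$. Three remarks indicate the scope of the result.

**Remarks.** **(i)** Some degeneracy is unavoidable. If a polynomial urn converges almost surely to one of finitely many asymptotically stable equilibria, its lock-in probabilities are lower semicomputable and sum to one, so they are computable. By Pemantle's theorem on nonconvergence to linearly unstable points [18], this covers every almost surely convergent polynomial urn whose equilibria are all hyperbolic. Our examples show that one degenerate equilibrium suffices to destroy computability, even for the probability of reaching a different, linearly stable equilibrium. They do not show that such behaviour is typical.

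**(ii)** The use of several urns is only a convenience. Treat $B(n+1)$ as the colour of a single ball. This gives one nonlinear urn with $2^d$ colours and a strictly positive polynomial rule, and $X(n)$ is a linear function of its proportions. The equilibria of the two o.d.e.s correspond bijectively, and the additional eigenvalues all equal $-1$. By the strong law for martingales, the proportions converge almost surely when $X(n)$ does. The same lock-in probabilities therefore occur for a single urn with a fixed number of colours.

**(iii)** The constants $d$ and $d_1$ come from a universal Diophantine equation, and we have not tried to reduce them. The least dimension in which a lock-in probability can be noncomputable remains to be found. Our construction also uses rotation, so it leaves open the corresponding question for stochastic gradient methods with a polynomial objective.
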